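# Robust MIMO Precoding: A Two-Bit Saddle-Point Theorem for Convex Uncertainty and a Converse for Eigenmode Transmission

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study worst-case robust precoding for a multi-input multi-output (MIMO) channel with $N$ transmit and $M$ receive antennas under a total power constraint. For the received signal-to-noise ratio (SNR), it is known that convex uncertainty leads to a single convex problem, and that unitarily invariant convex uncertainty makes eigenmode transmission optimal. We strengthen both results. First, for every compact convex uncertainty set, the exact mutual information has a saddle point whenever the compound capacity is at most two bits per channel use. For any target rate up to two bits, the least-power precoder comes from a single convex problem, whose zero-rate limit is the known one. The constant two is optimal for all $M,N\ge2$. Second, for $M<2N$, a compact convex set makes eigenmode transmission optimal for every nominal channel if and only if it is invariant under $SU(M)\times SU(N)$. This holds for the received SNR and for the mutual information, at any fixed power. Invariance on the transmit side is necessary in all dimensions, whereas invariance on the receive side can fail when $M\ge 2N$.**

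***Index Terms*—Compound capacity, convex uncertainty set, eigenmode transmission, imperfect CSIT, maximin, MIMO, saddle point, unitary invariance.**

## I. Introduction

A MIMO transmitter that knows its channel should transmit along the right singular vectors and allocate power by waterfilling [2]. When the channel state information at the transmitter (CSIT) is inaccurate, a common model places the true channel in a bounded set around a nominal matrix, and the precoder is chosen to maximize the worst performance over that set. Two questions then arise: can this maximin problem be solved by convex optimization, and are the nominal singular vectors still the right transmit directions?

For the received SNR, which is the low-power approximation of the mutual information, the most general answers we know are those of Wang, Bengtsson, Ottersten, and Palomar [1], who extended earlier work in [4], [5]. For every compact convex uncertainty set, they obtained the robust precoder from one convex problem [1, Theorem 1]. When the set is also unitarily invariant, they proved that eigenmode transmission is optimal [1, Theorem 2] and, for sets described by singular values, that the worst error is diagonal too [1, Theorem 3].

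For the mutual information, the maximin value is the compound capacity [3]. The objective is no longer convex in the channel, and existing solutions use the shape of the uncertainty set. Rank-one channels with ellipsoidal uncertainty were treated in [6]. For spectral-norm balls, a saddle point was conjectured and partly established in [7], proved in [8], and extended to other criteria in [9]. Schatten-norm balls were studied under a rate criterion in [10]. The worst-case (minimax) capacity was reduced to a vector problem for every unitarily invariant norm in [8], but that paper also showed that the determinant inequality behind its maximin result fails for the nuclear norm. In all these works, symmetry of the uncertainty is used as a sufficient condition. The commutation principles of matrix optimization [12], [13] likewise deduce commutation from invariance.

This paper makes two contributions.

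We first extend [1, Theorem 1] from the SNR approximation to the exact mutual information, for every compact convex set and all rates up to two bits per channel use. The key fact is that $\{X:\det(I+XX^H)\le4\}$ is convex in every dimension. The range is sharp: for $M,N\ge2$, the saddle point can fail at every higher rate, even for a nuclear-norm ball. With no bound on the rate, the problem is NP-hard.

We then replace the sufficient condition of [1, Theorem 2] by a necessary and sufficient one. For compact convex sets and $M<2N$, eigenmode transmission is optimal for all nominal channels exactly when the set is invariant under the special unitary groups on both sides. Sufficiency follows from the sign-averaging argument of [1], [11]; the new part is necessity. The restriction $M<2N$ cannot be dropped, as we show by an ellipsoid with symplectic symmetry. For the received SNR, we also characterize, in all dimensions, the compact convex sets for which both the precoder and the worst error are diagonal.

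Section II states the problem. Sections III, IV, and V treat convex sets, invariant sets, and norm balls, respectively, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* We write $n=\min\{M,N\}$, $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^HB)$, and $|Z|=(Z^HZ)^{1/2}$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Gradients are taken with respect to $\langle\cdot,\cdot\rangle$. The group of $k\times k$ unitary matrices with determinant one is $SU(k)$. Finally, $(x)_+=\max\{x,0\}$ and $\log=\log_2$.

## II. Problem Statement

### A. System Model

The received signal is $y=Hx+w$, where $H\in\mathbb C^{M\times N}$ and $w\sim\mathcal{CN}(0,I)$. The transmit covariance lies in $\mathcal Q_P=\{Q\succeq0:\operatorname{Tr}Q\le P\}$, with $P>0$. We consider two utilities, the received SNR and the mutual information:
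$$\Psi_S(Q,H)=\operatorname{Tr}(HQH^H),\qquad \Psi_I(Q,H)=\log\det(I+HQH^H).$$
Both are concave in $Q$.

Let $c_P(H)=\max_{Q\in\mathcal Q_P}\Psi_I(Q,H)$. If $H\ne0$ has nonzero singular values $s_j$ and right singular vectors $v_j$, the unique maximizer is the waterfilling covariance [2]
$$Q_P(H)=\sum_j\left(\frac1\mu-\frac1{s_j^2}\right)_+v_jv_j^H,\qquad \operatorname{Tr}Q_P(H)=P. \tag{1}$$
The gradient of $\Psi_I(Q,\cdot)$ at $H$, with $Q=Q_P(H)$, is a positive multiple of the nonzero matrix
$$Z_P(H)=(I+HQH^H)^{-1}HQ. \tag{2}$$
Since the maximizer is unique, Danskin's theorem [16] shows that $c_P$ is differentiable at $H\neq0$ with the same gradient.

### B. Channel Uncertainty Models

The transmitter knows a nominal channel $\hat H$, with singular value decomposition (SVD) $U_h\Sigma_hV_h^H$, and a nonempty compact error set $\mathcal E$. The true channel lies in $\mathcal H=\{\hat H-\Delta:\Delta\in\mathcal E\}$. A *robust covariance* is a solution of
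$$\max_{Q\in\mathcal Q_P}\ \min_{H\in\mathcal H}\ \Psi(Q,H). \tag{3}$$
For $\Psi=\Psi_I$, the value of (3) is the compound capacity $C(P)$. It never exceeds the worst-case capacity $\bar C(P)=\min_{H\in\mathcal H}c_P(H)$, and the two are equal exactly when a saddle point exists.

We call $\mathcal E$ *SU-invariant* if $U\mathcal EV^H=\mathcal E$ for all $U\in SU(M)$ and $V\in SU(N)$.

For $M\ne N$, this is the same as unitary invariance. Indeed, let $M>N$ and consider $U\Delta V^H$ with $U,V$ unitary. Moving a scalar phase from $V$ to $U$ makes $\det V=1$. Changing $U$ by a phase on a vector orthogonal to the range of $\Delta$ then makes $\det U=1$. The case $M<N$ follows by transposition.

For $M=N$, SU-invariance is strictly weaker. For small $\eta>0$, the set $\{\Delta:\|\Delta\|_F\le2,\ \|\Delta\|_F^2+\eta\operatorname{Re}\det\Delta\le1\}$ is convex and SU-invariant, but it is not invariant under scalar phases.

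## III. Robust Precoder for General Convex Uncertainty Sets

### A. Optimal Robust Precoder

Although $\Psi_I$ is not convex in the channel, its low sublevel sets are convex.

*Lemma 1:* For $0<r\le2$, the set $\{X\in\mathbb C^{M\times N}:\log\det(I+XX^H)\le r\}$ is convex.

*Proof:* See Appendix A. ∎

This turns a first-order condition into a global one.

*Lemma 2:* Let $\mathcal H$ be compact, and let $H_0\in\mathcal H$ satisfy $0<c_P(H_0)\le2$ and
$$\langle Z_P(H_0),H-H_0\rangle\ge0\quad\text{for all }H\in\mathcal H. \tag{4}$$
Then $(Q_P(H_0),H_0)$ is a saddle point of $\Psi_I$, and $Q_P(H_0)$ is the only robust covariance.

*Proof:* Put $Q_0=Q_P(H_0)$ and $r=c_P(H_0)$. The set $\{H:\Psi_I(Q_0,H)\le r\}$ is the preimage of the set in Lemma 1 under $H\mapsto HQ_0^{1/2}$, so it is convex. Differentiating along segments from $H_0$ shows that it lies in the half-space $\langle Z_P(H_0),H-H_0\rangle\le0$. The open set $\{H:\Psi_I(Q_0,H)<r\}$ therefore lies in the interior of that half-space, and by (4) it misses $\mathcal H$. This proves the saddle-point property. Any robust $Q$ satisfies $\Psi_I(Q,H_0)\ge r=c_P(H_0)$, so $Q=Q_0$. ∎

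For $H\ne0$, let $p_r(H)$ be the power $P$ at which $c_P(H)=r$. Define
$$\|H\|_{(r)}=p_r(H)^{-1/2},\qquad\|0\|_{(r)}=0.$$
This quantity is computed from one SVD and one waterfilling step.

*Theorem 1:* Suppose that $\mathcal E$ is a nonempty compact convex set and $\hat H\notin\mathcal E$.

1) If $C(P)\le2$, then $C(P)=\bar C(P)$. For any minimizer $H^\star$ of $c_P$ over $\mathcal H$, the pair $(Q_P(H^\star),H^\star)$ is a saddle point, and $Q_P(H^\star)$ is the only robust covariance.

2) For $0<r\le2$, the function $\|\cdot\|_{(r)}$ is a unitarily invariant norm. Let $\Delta^\star$ solve the convex problem
$$\underset{\Delta\in\mathcal E}{\text{minimize}}\quad\|\hat H-\Delta\|_{(r)}, \tag{5}$$
and put $H^\star=\hat H-\Delta^\star$. The least power that guarantees rate $r$ on all of $\mathcal H$ is $P^\star=\|H^\star\|_{(r)}^{-2}$, and it is attained only by $Q_{P^\star}(H^\star)$.

*Proof:* 1) Suppose first that $\bar C(P)\le2$. Since $H^\star\ne0$ minimizes the differentiable function $c_P$ over the convex set $\mathcal H$, it satisfies (4). Lemma 2 gives all the conclusions.

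It remains to show that $\bar C(P)>2$ implies $C(P)>2$. By continuity, $\bar C(P')=2$ for some $P'<P$. By the first case, some $Q'\in\mathcal Q_{P'}$ achieves at least two bits on every channel in $\mathcal H$. The covariance $(P/P')Q'$ achieves strictly more on each channel, and compactness gives $C(P)>2$.

2) The function $\|\cdot\|_{(r)}$ is absolutely homogeneous, unitarily invariant, and positive away from zero. Its unit ball is
$$\bigcap_{Q\in\mathcal Q_1}\{H:\Psi_I(Q,H)\le r\},$$
which is convex by Lemma 1. Hence it is a norm.

By (5), $p_r(H)\le P^\star$ on $\mathcal H$, with equality at $H^\star$. Thus $H^\star$ minimizes $c_{P^\star}$, with value $r$, and part 1 shows that $Q_{P^\star}(H^\star)$ guarantees rate $r$. Conversely, achieving rate $r$ on $H^\star$ alone requires power $P^\star$, with equality only for waterfilling. ∎

For a given budget $P$ with $C(P)\le2$, the capacity is found by bisection on $r$ in (5).

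To compare with [1], note that $\log(1+P\|H\|_2^2)\le c_P(H)\le P\|H\|_2^2/\ln2$. Therefore
$$r\ln2\le p_r(H)\|H\|_2^2\le2^r-1,$$
and $\sqrt{r\ln2}\,\|H\|_{(r)}\to\|H\|_2$ as $r\to0$. The limit of (5) is the minimization of $\|\hat H-\Delta\|_2$ over $\mathcal E$, which is the convex problem of [1, Theorem 1].

### B. Limits of the Convex Reformulation

The two-bit threshold cannot be raised, even for highly symmetric sets.

*Proposition 1:* Let $M,N\ge2$ and $r>2$, and put $a=2^{r/2}$. Take $P=2$, $\hat H=a(I_2\oplus0)$, and $\mathcal E=\{\Delta:\|\Delta\|_*\le a\}$. Then $C(P)=r<\bar C(P)$.

*Proof:* See Appendix B. ∎

Moreover, unless P = NP, no efficient method covers all convex sets at all rates.

*Proposition 2:* When $M=N$ and $P$ are part of the input and $\mathcal H$ is a polytope described by rational linear constraints, approximating $C(P)$ to within $1/(5N)$ bits is NP-hard.

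*Proof:* See Appendix C. ∎

## IV. Robust Precoder for Invariant Uncertainty Sets

### A. The Exact Condition for Eigenmode Transmission

Fix $P>0$ and $\Psi\in\{\Psi_S,\Psi_I\}$. No bound on the power or the rate is imposed in this section. We say that $\mathcal E$ has the *eigenmode property* if, for every $\hat H$, some robust covariance commutes with $\hat H^H\hat H$. Equivalently, $V_h^HQV_h$ is diagonal for some robust $Q$ and some SVD of $\hat H$.

*Theorem 2:* Let $\mathcal E$ be nonempty and compact.

1) If $\mathcal E$ is SU-invariant, then it has the eigenmode property.

2) Suppose that $\mathcal E$ has the eigenmode property. If $\Psi=\Psi_S$, suppose also that $\mathcal E$ is convex. Then the convex hull of $\mathcal E$ is invariant under right multiplication by $SU(N)$. If $M<2N$, the convex hull is SU-invariant.

In particular, for $M<2N$, a nonempty compact convex set has the eigenmode property if and only if it is SU-invariant.

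*Proof:* For part 1, we use the averaging argument of [1, Appendix C] and [11]. Let $J'$ and $J$ be diagonal sign matrices of orders $M$ and $N$ whose first $n$ diagonal entries agree, and set
$$A=U_hJ'U_h^H,\qquad B=V_hJV_h^H. \tag{6}$$
Then $A\hat HB=\hat H$. We also have $A\mathcal EB=\mathcal E$. For $M\ne N$ this is unitary invariance. For $M=N$ we have $\det A=\det B$, so one scalar phase puts both matrices in $SU(N)$.

Consequently, the concave function $\phi(Q)=\min_{H\in\mathcal H}\Psi(Q,H)$ satisfies $\phi(BQB)=\phi(Q)$. Averaging $BQB$ over all $J$ deletes the off-diagonal entries of $V_h^HQV_h$, preserves the trace, and does not decrease $\phi$.

Part 2 is proved in Appendix D. ∎

Thus, for convex sets with $M<2N$ and $M\neq N$, the hypothesis of [1, Theorem 2] is necessary. For $M=N$, the exact class is strictly larger than the one in [1]. For $\Psi_S$, the proof of necessity uses only nominal channels whose singular values all exceed an arbitrary fixed constant. The failure of eigenmode transmission is therefore not confined to large relative errors.

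### B. Consequences and the Role of the Dimensions

Quantized feedback gives polyhedral uncertainty, for which [1] observed numerically that the fixed transmit directions of [4] lose performance. Such a loss is unavoidable.

*Corollary 1:* Let $N\ge2$ and let $\mathcal E\ne\{0\}$ be a polytope. For either utility and any $M$ and $P$, eigenmode transmission is strictly suboptimal on a nonempty open set of nominal channels.

*Proof:* If the connected group $SU(N)$ preserved $\mathcal E$, it would fix every vertex. Since $\Delta T=\Delta$ for all $T\in SU(N)$ forces $\Delta=0$, this is impossible. By Theorem 2, eigenmode transmission fails for some $\hat H$. The set of $\hat H$ for which it succeeds is closed, by continuity and the compactness of $\mathcal Q_P$. ∎

Two natural strengthenings of the eigenmode property characterize SU-invariance in all dimensions. One is the fully diagonal structure of [1, Theorem 3]. The other asks for the property in both directions of a reciprocal link.

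*Corollary 2:* For any $M,N$ and any nonempty compact convex $\mathcal E$, the following are equivalent.

a) $\mathcal E$ is SU-invariant.

b) For every $\hat H$, the utility $\Psi_S$ has a saddle point $(Q,\hat H-\Delta)$ such that $V_h^HQV_h$ and $U_h^H\Delta V_h$ are diagonal for some SVD of $\hat H$. Complex diagonal entries are allowed.

c) Both $\mathcal E$ and $\{\Delta^T:\Delta\in\mathcal E\}$ have the eigenmode property.

*Proof:* See Appendix E. ∎

The condition $M<2N$ in Theorem 2 cannot be removed. For $N=1$, every set has the eigenmode property, so the equivalence fails at $M=2$. For $N=2$, it fails at $M=4$.

*Proposition 3:* Let $N=2$, let $M\ge4$ be even, and let $\Theta$ be a real skew-symmetric orthogonal matrix of order $M$. The ellipsoid
$$\mathcal E_\Theta=\{[a\ \ b]:\|a\|^2+\|b\|^2+\operatorname{Re}(a^T\Theta b)\le1\}$$
has the eigenmode property for both utilities and every $P$, but it is not SU-invariant.

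*Proof:* See Appendix F. ∎

## V. Robust Precoder for Uncertainty Sets Based on Matrix Norms

Let $\gamma_1\ge\dots\ge\gamma_n$ be the singular values of $\hat H$. Under unitary invariance, (5) becomes a real-vector problem. For the nuclear norm, where the method of [8] does not apply, it has a closed-form solution.

*Corollary 3:* Let $0<r\le2$, and let $\mathcal E$ be nonempty, compact, convex, and unitarily invariant. Then (5) has a solution $U_h\operatorname{diag}(\delta)V_h^H$ with $\delta\in\mathbb R^n$.

If $\mathcal E=\{\Delta:\|\Delta\|_*\le\varepsilon\}$ with $0<\varepsilon<\sum_j\gamma_j$, one may take
$$\delta_j=(\gamma_j-\tau)_+,\qquad\text{where }\sum_j(\gamma_j-\tau)_+=\varepsilon.$$
In this case $C(P)$ equals the waterfilling capacity of the singular values $s_j=\min\{\gamma_j,\tau\}$, provided that this capacity is at most two bits.

*Proof:* The maps $\Delta\mapsto A\Delta B$ from (6) preserve $\mathcal E$ and the objective of (5). So does entrywise conjugation of $U_h^H\Delta V_h$. Averaging a solution over these maps gives a real diagonal solution.

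For the nuclear norm, let $m$ be the number of $\gamma_j$ exceeding $\tau$. Let $\delta'$ be any feasible real vector, and let $t_1\ge\dots\ge t_n$ be the sorted values of $|\gamma_j-\delta'_j|$. For $k\ge m$,
$$\sum_{j\le k}t_j\ge\sum_{j\le k}\gamma_j-\varepsilon=\sum_{j\le k}s_j.$$
For $k<m$, the average of $t_1,\dots,t_k$ is at least that of $t_1,\dots,t_m$, hence at least $\tau$. Thus $\sum_{j\le k}t_j\ge\sum_{j\le k}s_j$ for every $k$. By Ky Fan's dominance theorem [14, Theorem IV.2.2], $\operatorname{diag}(s)$ has the smaller value in every unitarily invariant norm, so $\delta$ solves (5). The last assertion follows from Theorem 1 with $r=c_P(\operatorname{diag}(s))$. ∎

## VI. Conclusion

Convexity of the uncertainty set alone guarantees a saddle point of the mutual information up to two bits per channel use, and for $M,N\ge2$ it does so at no higher rate. For compact convex sets with $M<2N$, the eigenmode property is equivalent to SU-invariance. For $M\ge2N$, we have shown that transmit-side invariance remains necessary and that receive-side invariance can fail when $N\le2$. We have not classified all sets with the eigenmode property in that range. In particular, we do not know whether receive-side invariance can fail for $N\ge3$.

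## Appendix

### A. Proof of Lemma 1

Let $g(x)=\sum_{i=1}^n\ln(1+x_i^2)$ on $\mathbb R^n$. Let $\rho$ be the positively homogeneous function whose unit sublevel set is $\{g\le r\ln2\}$. The function $g$ increases to infinity along every ray, and $x^T\nabla g(x)>0$ for $x\ne0$. By the implicit function theorem, $\rho$ is smooth away from zero.

It suffices to prove that $\rho$ is convex. It is then a symmetric gauge function, and by von Neumann's theorem [14, Theorem IV.2.1], $\rho$ applied to the singular values is a matrix norm. The set in the lemma is the unit ball of that norm.

Fix $x$ with $\rho(x)=1$, so that $\prod_i(1+x_i^2)\le4$. Let $v$ be tangent to the level set at $x$, and put $w_i=v_i/(1+x_i^2)$. Then
$$\sum_ix_iw_i=0,\qquad \tfrac12v^T\nabla^2g(x)v=\sum_i(1-x_i^2)w_i^2.$$
We claim that the last sum is nonnegative. This is clear if all $x_i^2\le1$. Otherwise, relabel so that $a=x_1^2>1$, and set $b=\sum_{i>1}x_i^2$ and $q=\sum_{i>1}w_i^2$. From
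$$(1+\sqrt{ab})^2\le(1+a)(1+b)\le4$$
we get $ab\le1$. The tangency condition and the Cauchy–Schwarz inequality give $w_1^2\le bq/a$. Hence
$$\sum_i(1-x_i^2)w_i^2\ge(1-a)\frac{bq}a+(1-b)q=\frac{a+b-2ab}{a}\,q\ge0,$$
because $a+b\ge2\sqrt{ab}\ge2ab$.

Differentiating $g$ and $\rho$ twice along a curve in their common level set gives
$$v^T\nabla^2\rho(x)v=\frac{v^T\nabla^2g(x)v}{x^T\nabla g(x)}\ge0.$$
Homogeneity gives $\nabla^2\rho(x)x=0$. Since $x$ and the tangent vectors span $\mathbb R^n$, we have $\nabla^2\rho(x)\succeq0$. By homogeneity this holds at every nonzero point. Thus $\rho$ is convex on every line avoiding the origin. It is also convex on lines through the origin, where it has the form $t\mapsto|t|\rho(x)$. ∎

### B. Proof of Proposition 1

Let $Q_0=I_2\oplus0$. For $H\in\mathcal H$, let $s_1,s_2$ be the singular values of the submatrix formed by its first two columns. Then $s_1+s_2\ge\operatorname{Re}(H_{11}+H_{22})\ge2a-a=a$, and
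$$2^{\Psi_I(Q_0,H)}=(1+s_1^2)(1+s_2^2)=(s_1+s_2)^2+(1-s_1s_2)^2\ge a^2.$$
Hence $C(P)\ge r$.

Since $a>2$, there are positive numbers $s_\pm$ with sum $a$ and product one. Both $\operatorname{diag}(s_+,s_-)\oplus0$ and $\operatorname{diag}(s_-,s_+)\oplus0$ belong to $\mathcal H$. By Hadamard's inequality and concavity, the average rate of any $Q\in\mathcal Q_2$ over these two channels is at most $\log[(1+s_+^2)(1+s_-^2)]=r$. Thus $C(P)=r$.

Suppose that $c_P(H)=r$ for some $H\in\mathcal H$. Then $Q_0=Q_P(H)$. By (1), the first two columns of $H$ are orthogonal and have a common norm, which is at least $a/2$. This gives $c_P(H)\ge2\log(1+a^2/4)>\log a^2=r$, a contradiction. By compactness, $\bar C(P)>r$. ∎

### C. Proof of Proposition 2

We reduce from exact cover [17]: given a zero-one matrix $A$ with $k\ge2$ columns, decide whether $Ax=\mathbf 1$ has a solution in $\{0,1\}^k$. We may assume that $\mathcal X=\{x\in[0,1]^k:Ax=\mathbf 1\}$ is nonempty. Set $N=2k$ and $P=20k^3$, and let $\mathcal H$ consist of the matrices
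$$H(x)=\operatorname{diag}(1+x_1,\dots,1+x_k,2-x_1,\dots,2-x_k),\qquad x\in\mathcal X.$$
Then $\det H(x)=\prod_i(2+x_i(1-x_i))$. In this proof rates are in nats, and $\beta=N\ln(P/N)+2k\ln2$.

If an exact cover $x$ exists, then $H=H(x)$ has determinant $2^k$ and $\operatorname{Tr}H^{-2}\le N$. The arithmetic-geometric mean inequality gives
$$\det(I+HQH)=4^k\det(H^{-2}+Q)\le4^k(1+P/N)^N.$$
Hence $C(P)\le\beta+N^2/P=\beta+1/(5k)$.

If no exact cover exists, every $x\in\mathcal X$ has a coordinate at distance at least $1/k$ from $\{0,1\}$, since otherwise rounding would produce a cover. Thus $\det H(x)\ge2^k(1+1/(4k))$. The choice $Q=(P/N)I$ gives
$$C(P)\ge\beta+2\ln(1+1/(4k))\ge\beta+2/(5k).$$
The two bounds differ by $2/(5N)$ nats, which is more than twice the permitted error. ∎

### D. Proof of Theorem 2, Part 2

Let $h(Z)=\max_{\Delta\in\mathcal E}\langle Z,\Delta\rangle$. The convex hull of $\mathcal E$ is invariant under a group of left or right unitary multiplications exactly when $h$ is.

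Call $Z$ *regular* for a convex function if the function is differentiable at $Z$ and $Z$ has $n$ distinct positive singular values. Almost every $Z$ is regular. At a regular point of $h$, write the thin SVD as $Z=U\operatorname{diag}(z)V^H$, and put
$$W=UV^H,\qquad G=\nabla h(Z).$$
Then $G\in\mathcal E$ and $\langle Z,G-\Delta\rangle\ge0$ for all $\Delta\in\mathcal E$.

The proof has two parts. Lemma 3 converts the eigenmode property into a condition on $\nabla h$, and Lemma 4 integrates that condition.

*Lemma 3:* Under the hypotheses of Theorem 2, part 2, at every regular $Z$, each column $v_j$ of $V$ is an eigenvector of both $G^HG$ and $G^HW+W^HG$.

*Proof for $\Psi_I$:* We construct nominal channels whose robust covariance is known. The function $\psi(\theta)=e^{-\theta}-e^{-3\theta}$ vanishes at zero and has positive derivative there. For small $\xi>0$, let $\theta_j$ be the small positive solution of $\psi(\theta_j)=\xi z_j$. Set
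$$\mu=\frac1P\sum_j(1-e^{-2\theta_j}),\qquad s_j=\sqrt\mu\,e^{\theta_j},\qquad H_\xi=U\operatorname{diag}(s)V^H.$$
By (1), the waterfilling powers of $H_\xi$ are $(1-e^{-2\theta_j})/\mu$. They are positive and distinct. Direct substitution gives
$$c_P(H_\xi)=\frac2{\ln2}\sum_j\theta_j,\qquad Z_P(H_\xi)=\frac{\xi}{\sqrt\mu}\,Z.$$

Take $\hat H=G+H_\xi$. Then $H_\xi\in\mathcal H$, condition (4) holds at $H_\xi$, and $c_P(H_\xi)\le2$ for small $\xi$. By Lemma 2, $Q_P(H_\xi)$ is the only robust covariance, so it commutes with $\hat H^H\hat H$. Its nonzero eigenvalues are simple, so each $v_j$ is an eigenvector of $\hat H^H\hat H$. As $v_j$ is also an eigenvector of $H_\xi^HH_\xi$, it is an eigenvector of
$$G^HG+G^HH_\xi+H_\xi^HG.$$
As $\xi\to0$, we have $H_\xi\to0$, which proves the claim for $G^HG$. Subtracting $G^HG$, dividing by $\sqrt\mu$, and using $H_\xi/\sqrt\mu\to W$ proves the other claim.

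*Proof for $\Psi_S$:* Here robust covariances need not be unique, so we work with the convex function
$$d(X)=\min_{\Delta\in\mathcal E}\|X-\Delta\|_2.$$

Let $X\notin\mathcal E$ be a nominal channel, let $\Delta^\star$ attain $d(X)$, and put $H^\star=X-\Delta^\star$. For any robust $Q$, the minimax theorem shows that $(Q,H^\star)$ is a saddle point. Its optimality conditions are
$$\operatorname{Tr}Q=P,\qquad H^{\star H}H^\star Q=d(X)^2Q,\qquad\langle H^\star Q,\Delta-\Delta^\star\rangle\le0\quad(\Delta\in\mathcal E).$$
Thus $Y=H^\star Q/(P\,d(X))$ satisfies $|Y|=Q/P$, $\|Y\|_*=1$, and $\langle Y,H^\star\rangle=d(X)$. For all $X'$ and all $\Delta\in\mathcal E$,
$$\|X'-\Delta\|_2\ge\langle Y,X'-\Delta\rangle\ge\langle Y,X'-\Delta^\star\rangle=d(X)+\langle Y,X'-X\rangle,$$
so $Y\in\partial d(X)$. The eigenmode property therefore implies that $|\nabla d(X)|$ commutes with $X^HX$ at every point $X\notin\mathcal E$ where $d$ is differentiable.

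Now take $X_t=G+tW$ with $t>0$, and put $Y_0=Z/\|Z\|_*$. We have $d(X)\ge\langle Y_0,X-G\rangle$ for all $X$, and $d(X_t)\le\|tW\|_2=t$. Hence $d(X_t)=t$ and $Y_0\in\partial d(X_t)$.

Every $Y\in\partial d(X_t)$ satisfies
$$\|tW+E\|_2\ge d(X_t+E)\ge t+\langle Y,E\rangle\quad\text{for all }E.$$
This forces $\|Y\|_*\le1$ and $\langle Y,W\rangle=1$, so $Y=UTV^H$ with $T\succeq0$. In particular, $|Y|=W^HY$ is a *linear* function of $Y$ on $\partial d(X_t)$.

By [15, Theorem 25.6], $\partial d(X_t)$ is the closed convex hull of the limits of $\nabla d(X)$ as $X\to X_t$ through points of differentiability. For each such limit $Y$, the matrix $|Y|$ commutes with $X_t^HX_t$ by continuity. By linearity, so does $|Y_0|$. Therefore each $v_j$ is an eigenvector of
$$X_t^HX_t=G^HG+t(G^HW+W^HG)+t^2VV^H.$$
Using two different values of $t$, which may be arbitrarily large, proves the lemma. ∎

*Lemma 4:* Let $m\ge n$, let $g:\mathbb C^{m\times n}\to\mathbb R$ be convex, and fix $\epsilon\in\{1,-1\}$. At a regular point with polar decomposition $Z=WR$, where $W^HW=I$ and $R\succ0$, write
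$$\nabla g(Z)=W(D+K)+L,\qquad D^H=D,\quad K^H=-K,\quad W^HL=0.$$
Suppose that, at every regular point, $R$ commutes with $D$ and with
$$D^2+\epsilon(DK-KD)-K^2+L^HL. \tag{7}$$
Then $g(ZT)=g(Z)$ for all $Z$ and all $T\in SU(n)$. If in addition $m<2n$, or if $L=0$ at every regular point, then $g(TZ)=g(Z)$ for all $Z$ and all $T\in SU(m)$.

*Proof:* The polar decomposition is a diffeomorphism on matrices of full column rank, so $F(W,R)=g(WR)$ is locally Lipschitz. Identities proved for such matrices extend to all matrices by continuity.

We repeatedly use the following fact: if the derivative of $F$ along a smooth flow vanishes almost everywhere, then $F$ is constant along the flow. Indeed, by Fubini's theorem, on almost every trajectory $F$ is a locally Lipschitz function of time whose derivative is zero almost everywhere. Continuity handles the remaining trajectories.

*Step 1: Invariance under conjugation of $R$.* At a regular point, the derivative of $F$ in $R$ along a Hermitian direction $E$ is $\operatorname{Tr}(DE)$. For skew-Hermitian $A$, the velocity of $e^{tA}Re^{-tA}$ is $AR-RA$, and $\operatorname{Tr}(D(AR-RA))=0$ because $DR=RD$. Hence
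$$F(W,TRT^H)=F(W,R)\quad\text{for every unitary }T. \tag{8}$$

*Step 2: The derivative in $W$.* A tangent vector at $W$ has the form $WA+Y$, with $A$ skew-Hermitian and $W^HY=0$. At a regular point, the derivative of $F$ along it is
$$\langle\Omega,A\rangle+\langle\Gamma,Y\rangle,\qquad\Omega=\tfrac12(KR+RK),\quad\Gamma=LR. \tag{9}$$
We show that $\Omega$ and $S=\Gamma^H\Gamma$ are multiples of the identity. This is trivial for $n=1$, so let $n\ge2$.

Let $r_i$ and $d_i$ be the eigenvalues of $R$ and $D$ in a common eigenbasis. By (8), for every unitary $T$, the point $(W,T\operatorname{diag}(r)T^H)$ is again regular. It has the *same* $\Omega$ and $\Gamma$, while $D$ becomes $T\operatorname{diag}(d)T^H$.

Put $\tilde\Omega=T^H\Omega T$ and $\tilde S=T^HST$. By (9), in the basis $T$, the matrices $K$ and $L^HL$ at the new point have entries
$$\tilde K_{ij}=\frac{2\tilde\Omega_{ij}}{r_i+r_j}\qquad\text{and}\qquad\frac{\tilde S_{ij}}{r_ir_j},$$
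respectively. Since the $r_i$ are distinct, the matrix (7) must be diagonal in this basis. Thus, for every unitary $T$ and all $i\neq j$,
$$\epsilon(d_i-d_j)\tilde K_{ij}-(\tilde K^2)_{ij}+\frac{\tilde S_{ij}}{r_ir_j}=0. \tag{10}$$

First choose $T$ to diagonalize $\Omega$. Then $\tilde K$ is diagonal, and (10) shows that $\tilde S$ is diagonal too. Let the first two diagonal entries be $\mathrm i(\omega\pm\delta)$ for $\tilde\Omega$ and $\sigma\pm\eta$ for $\tilde S$.

Next rotate the first two columns of $T$ through a real angle $\varphi\in(0,\pi/2)$, oriented so that
$$\tilde\Omega_{11}=\mathrm i(\omega+\delta\cos2\varphi),\quad\tilde\Omega_{22}=\mathrm i(\omega-\delta\cos2\varphi),\quad\tilde\Omega_{12}=\mathrm i\delta\sin2\varphi,\quad\tilde S_{12}=\eta\sin2\varphi.$$
The matrix $\tilde K$ is block diagonal, so $(\tilde K^2)_{12}=\tilde K_{12}(\tilde K_{11}+\tilde K_{22})$. Dividing the $(1,2)$ equation in (10) by $\sin2\varphi$ gives
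$$\frac{2\delta}{r_1+r_2}\left[\mathrm i\epsilon(d_1-d_2)+\omega\Big(\frac1{r_1}+\frac1{r_2}\Big)+\delta\Big(\frac1{r_1}-\frac1{r_2}\Big)\cos2\varphi\right]+\frac\eta{r_1r_2}=0.$$
This holds for all $\varphi\in(0,\pi/2)$, so the coefficient of $\cos2\varphi$ vanishes. Since $r_1\ne r_2$, we get $\delta=0$, and then $\eta=0$. Any two of the common eigenvectors can be placed first. Hence $\Omega$ and $S$ are scalar matrices.

*Step 3: Right invariance.* As $\Omega$ is scalar, (9) vanishes along the flow $We^{tA}$ for every traceless skew-Hermitian $A$. Thus $F(WT,R)=F(W,R)$ for $T\in SU(n)$. Together with (8), this gives
$$g(ZT)=F(WT,T^HRT)=g(Z).$$

*Step 4: Left invariance.* If $m<2n$, then $\operatorname{rank}\Gamma\le m-n<n$. The scalar matrix $\Gamma^H\Gamma$ is then singular, so $\Gamma=0$. Under either additional hypothesis, therefore, (9) vanishes along every tangent vector $\dot W$ with $\operatorname{Tr}(W^H\dot W)=0$.

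For a skew-Hermitian $m\times m$ matrix $A$, put $\alpha(W)=\operatorname{Tr}(W^HAW)$, which is purely imaginary. The maps
$$W\mapsto e^{tA}W\,e^{-t\alpha(W)/n}$$
preserve $\alpha$ and hence form a smooth flow. Its velocity satisfies $\operatorname{Tr}(W^H\dot W)=0$. Consequently,
$$g\big(e^{A}Z\,e^{-\alpha(W)/n}\big)=g(Z). \tag{11}$$

If $m=n$, then $\alpha(W)=\operatorname{Tr}A$, and taking $A$ traceless in (11) proves left invariance under $SU(m)$.

If $m>n$, take $A=2\pi\mathrm i\,uu^H$ with $u$ a unit vector. Then $e^A=I$ and $\alpha(W)=2\pi\mathrm i\|W^Hu\|^2$. As $u$ varies, $\|W^Hu\|^2$ takes every value in $[0,1]$. So $g$ is invariant under an interval of scalar phases, and hence under all of them. Now (11) gives $g(e^AZ)=g(Z)$ for every skew-Hermitian $A$. ∎

*Completion of the proof:* If $M\ge N$, apply Lemma 4 to $g=h$ with $\epsilon=1$. Here $R=V\operatorname{diag}(z)V^H$, $2D=G^HW+W^HG$, and (7) equals $G^HG$. Lemma 3 supplies the hypotheses, and both assertions follow.

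If $M<N$, then $U$ is square. Let the columns of $V_\perp$ span the orthogonal complement of the range of $V$. Lemma 3 gives
$$0=V_\perp^H(G^HW+W^HG)V=V_\perp^HG^HU,$$
so $GV_\perp=0$. Thus $G=UBV^H$ for a square matrix $B$, and Lemma 3 says that $B+B^H$ and $B^HB$ are diagonal.

Consider $g(Y)=h(Y^H)$ on $\mathbb C^{N\times M}$. At $Y=Z^H$, the polar factors are $VU^H$ and $R=U\operatorname{diag}(z)U^H$, and the gradient is $G^H$. Hence $D+K=UB^HU^H$ and $L=0$. With $\epsilon=-1$, the matrix (7) equals $(D+K)(D+K)^H=UB^HBU^H$. Both this matrix and $D$ commute with $R$. Lemma 4 shows that $g$, and therefore $h$, is SU-invariant. ∎

### E. Proof of Corollary 2

The equivalence of a) and c) follows by applying part 1 and the right-invariance statement of Theorem 2 to both sets.

Assume a). Theorem 2 and its proof give a robust $Q$ with $V_h^HQV_h$ diagonal. Averaging a minimizer of $\|\hat H-\Delta\|_2$ over the maps $\Delta\mapsto A\Delta B$ from (6) gives a minimizer with $U_h^H\Delta V_h$ diagonal. By the minimax theorem, these form a saddle point. This proves b).

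Assume b). Then $\mathcal E$ has the eigenmode property for $\Psi_S$, and Theorem 2 settles the case $M<N$. Let $M\ge N$. At a regular point $Z$ of $h$, take $\hat H=G+tW$ with $t>\|G\|_2$, so that $\hat H$ has full column rank. Put $Q_0=P|Z|/\|Z\|_*\succ0$.

The pair $(Q_0,tW)$ is a saddle point, because $\Psi_S(Q,tW)=t^2\operatorname{Tr}Q$ and $WQ_0$ is a positive multiple of $Z$. The channel in any other saddle point also minimizes the strictly convex function $\Psi_S(Q_0,\cdot)$ over $\mathcal H$. Therefore the error in b) is $G$.

Since $U_h^HGV_h$ is diagonal, the range of $G$ lies in that of $\hat H$. So does the range of $W=(\hat H-G)/t$. As $W$ and $\hat H$ both have rank $N$, their ranges coincide, and $L=(I-WW^H)G=0$. Lemmas 3 and 4 now give a). ∎

### F. Proof of Proposition 3

The set is an ellipsoid because $|a^T\Theta b|\le(\|a\|^2+\|b\|^2)/2$. For a real unit vector $u$, the matrices $[u\ \ {\pm}\Theta^Tu]/\sqrt2$ have the same singular values, but only one of them lies in $\mathcal E_\Theta$. Thus the set is not unitarily invariant, and since $M\ne N$, it is not SU-invariant.

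Right multiplication by $T$ multiplies $a^T\Theta b$ by $\det T$, so $\mathcal E_\Theta$ is invariant under $SU(2)$ on the right. We may therefore assume that $\hat H=[h_1\ \ h_2]$ has orthogonal columns.

Define the antiunitary map $\mathcal Jx=\Theta\bar x$. It satisfies $\mathcal J^2=-I$ and $(\mathcal Jx)^Hy=-x^T\Theta y$, and in particular $\mathcal Jx\perp x$. Hence
$$\mathcal A=\operatorname{span}\{h_1,\mathcal Jh_2\}\qquad\text{and}\qquad\mathcal J\mathcal A=\operatorname{span}\{\mathcal Jh_1,h_2\}$$
are orthogonal subspaces. Let $U$ act as multiplication by $\mathrm i$ on $\mathcal A$, by $-\mathrm i$ on $\mathcal J\mathcal A$, and by one on their common orthogonal complement. Then $U$ is unitary and commutes with $\mathcal J$, so it preserves $a^T\Theta b$.

With $T=\operatorname{diag}(\mathrm i,-\mathrm i)$, we obtain $U\hat HT^H=\hat H$ and $U\mathcal E_\Theta T^H=\mathcal E_\Theta$. The worst-case utility is therefore the same at $Q$ and at $T^HQT$. By concavity, it is at least as large at $(Q+T^HQT)/2$, which is diagonal and so commutes with $\hat H^H\hat H$. ∎

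## References

[1] J. Wang, M. Bengtsson, B. Ottersten, and D. P. Palomar, "Robust MIMO precoding for several classes of channel uncertainty," *IEEE Trans. Signal Process.*, vol. 61, no. 12, 2013.

[2] I. E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, no. 6, 1999.

[3] W. L. Root and P. P. Varaiya, "Capacity of classes of Gaussian channels," *SIAM J. Appl. Math.*, vol. 16, no. 6, 1968.

[4] A. Pascual-Iserte, D. P. Palomar, A. I. Pérez-Neira, and M. A. Lagunas, "A robust maximin approach for MIMO communications with imperfect channel state information based on convex optimization," *IEEE Trans. Signal Process.*, vol. 54, no. 1, 2006.

[5] J. Wang and D. P. Palomar, "Worst-case robust MIMO transmission with imperfect channel knowledge," *IEEE Trans. Signal Process.*, vol. 57, no. 8, 2009.

[6] A. Wiesel, Y. C. Eldar, and S. Shamai, "Optimization of the MIMO compound capacity," *IEEE Trans. Wireless Commun.*, vol. 6, no. 3, 2007.

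[7] S. Loyka and C. D. Charalambous, "On the compound capacity of a class of MIMO channels subject to normed uncertainty," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

[8] Y. Sun, C. E. Koksal, and N. B. Shroff, "Capacity of compound MIMO Gaussian channels with additive uncertainty," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013; arXiv:1208.4656.

[9] S. Loyka and C. D. Charalambous, "Novel matrix singular value inequalities and their applications to uncertain MIMO channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[10] M. H. Al-Ali and K. C. Ho, "Precoding for MIMO channels in cognitive radio networks with CSI uncertainties and for MIMO compound capacity," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[11] Y. C. Eldar and N. Merhav, "A competitive minimax approach to robust estimation of random parameters," *IEEE Trans. Signal Process.*, vol. 52, no. 7, 2004.

[12] H. Ramírez, A. Seeger, and D. Sossa, "Commutation principle for variational problems on Euclidean Jordan algebras," *SIAM J. Optim.*, vol. 23, no. 2, 2013.

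[13] M. S. Gowda and J. Jeong, "Commutation principles in Euclidean Jordan algebras and normal decomposition systems," arXiv:1604.04561, 2016.

[14] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[16] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*. Springer, 1967.

[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
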